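# The Polak–Ribière–Polyak and Hestenes–Stiefel Conjugate Gradient Methods Need Not Converge on Coercive Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for nonconvex conjugate gradient methods in scalar, vector and set optimization usually assert that a stationarity measure tends to zero along a subsequence. We ask whether the iterates themselves converge when the data are polynomial, as they do for the gradient method. For the Polak–Ribière–Polyak (PRP) and Hestenes–Stiefel (HS) rules the answer is negative, even with exact line search and truncation at zero. We construct a coercive polynomial in three variables and an open set of initial points from which the iterates accumulate at every point of a circle. All conjugate parameters are positive, all steps satisfy the strong Wolfe conditions, and Powell's orthogonality test never calls for a restart. The example transfers to set optimization under every ordering cone. We also prove complementary results for real-analytic objectives with bounded level sets. If the line search stops at the first stationary point, the truncated PRP and HS methods have only stationary accumulation points in vector optimization, and they converge for scalar objectives of two variables. Thus, dimension three is the smallest possible for the scalar example. For scalar objectives, the damped Dai–Yuan method with strong Wolfe steps converges in every dimension.

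**Keywords** Conjugate gradient method, Set optimization, Vector optimization, Łojasiewicz inequality, Convergence of iterates.

**Mathematics Subject Classifications** 90C26, 90C29, 65K05, 49J53.

## 1 Introduction

Nonlinear conjugate gradient methods were extended to vector optimization by Lucambio Pérez and Prudente [13]. Ghosh, Raushan, Peng and Yao [7] extended them to set-valued objectives of finite cardinality, in the framework of Bouza, Quintana and Tammer [4] and for an arbitrary ordering cone. They study a damped Dai–Yuan (DY) rule and the nonnegative parts of the PRP and HS rules, which we denote by PRP+ and HS+. For each rule they obtain $\liminf_k\|u_k\|=0$, where $u_k$ is the steepest descent direction at the iterate $x_k$. The last two rules perform best on the two test problems in [7] that take the most iterations.

This paper asks whether the sequence $\{x_k\}$ has a limit. The earlier work on this question falls into four groups.

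- *Subsequential stationarity* [7, 8, 13, 14]. Gilbert and Nocedal [8] proved the liminf property for the scalar PRP+ and HS+ methods. Its vector and set versions are in [13] and [7], and the undamped Fletcher–Reeves and DY rules for vector problems were treated recently in [14]. These results do not give a limit of the iterates.

- *Convergence for analytic objectives* [1, 2, 12]. Łojasiewicz [12] showed that bounded gradient trajectories of an analytic function converge. Absil, Mahony and Andrews [1] proved the same for Wolfe line search methods whose directions make a uniformly acute angle with the negative gradient. The truncation in PRP+ and HS+ does not enforce this angle condition.

- *Cycling near nonstationary points* [6, 17]. Powell [17] made the PRP method with exact line search cycle on a twice differentiable function. His example uses negative parameters, which is the reason for the truncation. Dai [6] gave a polynomial on which the BFGS method cycles. In both examples the steps and the gradients stay away from zero.

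- *Smooth examples without a limit* [3, 15]. Gradient trajectories and gradient iterates can fail to converge for smooth objectives. Such examples rely on objectives that are not analytic.

These results suggest that truncation, together with polynomial data and bounded level sets, should force convergence. We show that it does not. The contributions are as follows.

- With exact line search, PRP+ and HS+ fail to converge on a coercive polynomial in three variables, from an open set of initial points (Theorem 4.1). To our knowledge, this is the first such example with an analytic objective and bounded level sets. It applies to the algorithm of [7] for every cone, and to several other standard methods (Corollary 4.1).

- For analytic vector objectives with bounded level sets, and with the first exact step, the liminf in [7] is a limit. For scalar objectives in the plane, the iterates converge (Theorem 5.1).

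- For analytic scalar objectives with bounded level sets, the damped DY rule of [7] converges under strong Wolfe steps. So do PRP+ and HS+ when they are capped by that rule (Theorem 5.2). This is a short adaptation of [1, 2], included for contrast.

Section 2 fixes the notation. Section 3 proves the stability of a three-dimensional recurrence. Section 4 realizes this recurrence as the conjugate gradient iteration of a polynomial. Section 5 contains the positive results, and Section 6 concludes.

## 2 Preliminaries and terminologies

Let $K\subset\mathbb R^m$ be a closed, convex, solid and pointed cone, and let $e\in\operatorname{int}(K)$. We write $y\preceq_K y'$ if $y'-y\in K$, and $A\preceq^\ell B$ if $B\subseteq A+K$. The Gerstewitz function
$$\psi_e(y):=\min\{s\in\mathbb R\mid se\in y+K\}$$
is sublinear, monotone and Lipschitz, and $\psi_e(y+se)=\psi_e(y)+s$.

The problem in [7] is to minimize $F(x)=\{f^1(x),\dots,f^p(x)\}$ with respect to $\preceq^\ell$. Its level set is $\mathcal L:=\{x\mid F(x)\preceq^\ell F(x_0)\}$. We need two classes of such problems.

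> **Assumption 2.1.** The map $F$ has one of the following forms, with continuously differentiable data.
>
> (V) $F(x)=\{f(x)\}$, where $f:\mathbb R^n\to\mathbb R^m$.
>
> (S) $F(x)=\{\varphi(x)e+y^1,\dots,\varphi(x)e+y^p\}$, where $\varphi:\mathbb R^n\to\mathbb R$ and $y^1,\dots,y^p\in\mathbb R^m$.

### 2.1 The conjugate gradient scheme

Algorithm 1 of [7] measures the slope of $F$ along $d$ by the maximum of $\psi_e(\nabla f^i(x)^\top d)$ over a selection of indices $i$. Under Assumption 2.1, this maximum does not depend on the selection. It equals
$$\mathcal F(x,d)=\psi_e(\nabla f(x)^\top d)\ \text{ in case (V)},\qquad \mathcal F(x,d)=\nabla\varphi(x)^\top d\ \text{ in case (S)}.$$
Consequently, the restart built into that algorithm never occurs.

Let $u(x)$ minimize $\mathcal F(x,\cdot)+\frac12\|\cdot\|^2$. The map $u$ is continuous, it vanishes exactly at the stationary points, and $\mathcal F(x,u(x))=-\|u(x)\|^2$; see [9, 13]. With $u_k:=u(x_k)$, the algorithm reads
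$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=u_0,\qquad d_k=u_k+\beta_kd_{k-1}.\tag{2.1}$$
We let it stop only when $u_k=0$. Put $\Delta_k:=\mathcal F(x_k,d_{k-1})-\mathcal F(x_{k-1},d_{k-1})$. The three parameters are
$$\beta_k^{\rm PRP}=\frac{\|u_k\|^2+\mathcal F(x_{k-1},u_k)}{\|u_{k-1}\|^2},\qquad
\beta_k^{\rm HS}=\frac{\|u_k\|^2+\mathcal F(x_{k-1},u_k)}{\Delta_k},\qquad
\beta_k^{\rm DY}=\frac{\|u_k\|^2}{\Delta_k}.$$
The PRP+ and HS+ methods use $\max\{\beta^{\rm PRP}_k,0\}$ and $\max\{\beta^{\rm HS}_k,0\}$.

In case (S), we have $u_k=-g_k$, where $g_k:=\nabla\varphi(x_k)$, and (2.1) is the classical scalar method. Applying $\min_i\psi_e$ to the elements of $F$ shows that $\mathcal L=\{x\mid\varphi(x)\le\varphi(x_0)\}$. For $0<\rho<\sigma<1$, the strong Wolfe conditions of [7] become
$$\varphi(x_{k+1})\le\varphi(x_k)+\rho\alpha_kg_k^\top d_k,\qquad |g_{k+1}^\top d_k|\le\sigma|g_k^\top d_k|.\tag{2.2}$$

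### 2.2 Exact steps

**Definition 2.1.** Suppose that $\mathcal F(x_k,d_k)<0$. A number $\alpha>0$ is an *exact step* if
$$\mathcal F(x_k+\alpha d_k,d_k)=0\quad\text{and}\quad F(x_k+\alpha d_k)\preceq^\ell F(x_k).$$
The smallest positive zero of $\alpha\mapsto\mathcal F(x_k+\alpha d_k,d_k)$ is the *first exact step*.

The first exact step exists if $x_k\in\mathcal L$ and $\mathcal L$ is bounded. In case (S), the first local minimizer and every global minimizer along the ray are exact steps. With exact steps, we have in that case
$$g_k^\top d_{k-1}=0,\qquad g_k^\top d_k=-\|g_k\|^2,\qquad
\beta^{\rm PRP}_k=\beta_k^{\rm HS}=\frac{g_k^\top(g_k-g_{k-1})}{\|g_{k-1}\|^2}.\tag{2.3}$$

## 3 A reduced recurrence and its stability

We first describe the example informally. The iterates run along a circular valley, at a distance $R$ from its floor, and zigzag vertically with amplitude about $R^2$. Consecutive gradients are almost orthogonal, so the PRP parameter stays close to one and preserves the motion along the valley. Each step has length about $2R$ but reduces $R$ by only about $4R^2$. The total length is therefore infinite.

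After rescaling, this motion is governed by the recurrence below. To leading order the recurrence has a surface of neutral two-cycles, which recall the behavior of conjugate gradients on a quadratic after a wrong start [5]. Stability has to come from the next term, and the following polynomial is chosen to provide it:
$$h(\zeta):=\frac{48\zeta^2-9\zeta^4+2\zeta^6}{72}.$$
It is even and nonnegative, and
$$h''(\zeta)=\frac{8-9\zeta^2+5\zeta^4}{6}>0,\qquad h'(1)=1,\qquad h''(1)=\frac23.$$

Let $Y=(\zeta,c,\mu)$ be near $Y^*:=(1,1,2)$, and let $t$ be near $0$. Write $w=h'(\zeta)$ and $w_+=h'(\zeta_+)$. We define $\tau$ and $T_t(Y):=(\zeta_+,c_+,\mu_+)$ by
$$\zeta+\zeta_+=\tau c,\tag{3.1a}$$
$$\tau+(w+w_+)c=\mu(1+w^2),\tag{3.1b}$$
$$\mu_+\big[w_+(w+w_+)-t\,\Gamma\,(1+w_+^2)\big]=\mu(1+w^2),\tag{3.1c}$$
$$c+c_+=\mu_+w_+,\tag{3.1d}$$
where
$$\Gamma:=\tfrac12\tau^2+\tau cw_++h(\zeta)-h(\zeta_+).\tag{3.2}$$
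The function $\tau\mapsto\tau+c\,h'(\tau c-\zeta)$ has derivative at least one. Hence, (3.1a) and (3.1b) determine $\tau$ and $\zeta_+$ uniquely, and $T_t(Y)$ is smooth in $(Y,t)$. At $(Y^*,0)$ we have $\tau=2$, $\Gamma=4$ and $T_0(Y^*)=Y^*$.

**Lemma 3.1.** *The following statements hold near $(Y^*,0)$.*

*(i) There is a smooth invariant surface $M\ni Y^*$ on which $T_0$ is an involution with differential $-I$ at $Y^*$. The third eigenvalue of $DT_0(Y^*)$ is $1/5$.*

*(ii) The map $T_t$ has a fixed point $Y(t)$ that depends smoothly on $t$, with $Y(0)=Y^*$. The two eigenvalues of $DT_t(Y(t))$ near $-1$ are*
$$-1+\tfrac43(1\pm\sqrt5\,\mathrm i)\,t+o(t).$$

*Proof.* Replace $\mu$ by the coordinate $c_-:=\mu w-c$. By (3.1d), the next value of this coordinate is $c$. Eliminating $\tau$ and $\mu_+$ turns (3.1) into the equivalent equations
$$cc_+(w+w_+)-(\zeta+\zeta_+)=t\,\Gamma\,c\,(c+c_+)(w_++w_+^{-1}),\tag{3.3}$$
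$$(c+c_+)(w+w_+)-(c_-+c)(w+w^{-1})=t\,\Gamma\,(c+c_+)(w_++w_+^{-1}).\tag{3.4}$$
The point $Y^*$ now corresponds to $(\zeta,c,c_-)=(1,1,1)$.

Define $\zeta^\sharp$ by $h'(\zeta^\sharp)=1/w$, and let $M$ be the surface
$$cc_-(w+w^{-1})=\zeta+\zeta^\sharp.$$
On $M$, the pair $(\zeta_+,c_+)=(\zeta^\sharp,c_-)$ solves (3.3) and (3.4) with $t=0$. Thus, $T_0(\zeta,c,c_-)=(\zeta^\sharp,c_-,c)$ is an involution of $M$. To first order, $\zeta^\sharp-1=-(\zeta-1)$ and $c_--1=-(c-1)$, so its differential is $-I$.

At a fixed point, a number $\lambda\ne0$ is an eigenvalue exactly when the linearizations of (3.3) and (3.4) have a nonzero solution of the form
$$(\delta\zeta,\delta\zeta_+)=(Z,\lambda Z),\qquad(\delta c_-,\delta c,\delta c_+)=(C/\lambda,\,C,\,\lambda C).$$
The left-hand sides linearize to
$$(1+\lambda)\big[2wc\,C+(c^2h''(\zeta)-1)Z\big],\tag{3.5}$$
$$(1+\lambda)\Big[\Big(2w-\frac{w+w^{-1}}{\lambda}\Big)C+2c\,h''(\zeta)Z\Big]-2c(1-w^{-2})h''(\zeta)Z.\tag{3.6}$$
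For $t=0$ and $\lambda\ne-1$, these vanish when $Z=6C$ and $(2-2/\lambda)C+\frac43Z=0$. This gives $\lambda=1/5$ and proves (i).

Since $1$ is not an eigenvalue, the implicit function theorem provides $Y(t)$. At this point, (3.4) reads $w-w^{-1}=t\Gamma(w+w^{-1})$. Hence,
$$w=1+4t+O(t^2),\qquad 1-w^{-2}=8t+O(t^2).$$

Put $\lambda=-1+\ell$, and keep the terms of first order in $(\ell,t)$. Then (3.5) and (3.6) become
$$\ell\big(2C-\tfrac13Z\big)\qquad\text{and}\qquad \ell\big(4C+\tfrac43Z\big)-\tfrac{32}3tZ.$$
The right-hand sides of (3.3) and (3.4) carry a factor $t$, so we may linearize them at $Y^*$ with $\lambda=-1$. There, the quantities $\tau c=\zeta+\zeta_+$, $c+c_+$ and $w_++w_+^{-1}$ have zero variation. By (3.2),
$$\delta\Gamma=-4C-\tfrac43Z+2Z=-4C+\tfrac23Z.$$
The right-hand sides therefore contribute
$$t(4\,\delta\Gamma+16C)=\tfrac83tZ\qquad\text{and}\qquad 4t\,\delta\Gamma=t\big(-16C+\tfrac83Z\big).$$
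After multiplication by $3$ and $\frac34$, respectively, the two equations are
$$\begin{pmatrix}6\ell&-(\ell+8t)\\ 3\ell+12t&\ell-10t\end{pmatrix}\begin{pmatrix}C\\Z\end{pmatrix}=0,$$
with errors $O(|\ell|^2+t^2)$ in the entries. The determinant is
$$9\ell^2-24\ell t+96t^2+O(|\ell|^3+|t|^3).$$
The quadratic part has the simple roots $\ell/t=\frac43(1\pm\sqrt5\,\mathrm i)$. Setting $\ell=\hat\ell t$, dividing by $t^2$ and applying the implicit function theorem proves (ii). ∎

The contraction in (ii) is only of order $t$. We next show that it absorbs errors that are a small multiple of $t$.

**Lemma 3.2.** *Let $\mathcal U$ be a neighbourhood of $Y^*$. There exist $\delta>0$ and sets $\mathcal U_t$, $0<t\le\delta$, with $B(Y^*,\delta)\subset\mathcal U_t\subset\mathcal U$, that have the following property. If*
$$Y\in\mathcal U_t,\qquad\|Y_+-T_t(Y)\|\le\delta t,\qquad(1-\delta)t\le t_+\le t,$$
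*then $Y_+\in\mathcal U_{t_+}$.*

*Proof.* Choose coordinates $(a,y)\in\mathbb R^2\times\mathbb R$ centered at $Y^*$ in which $M=\{y=0\}$. Let $\iota$ be the involution of $M$. Replacing $a$ by $(a-\iota(a))/2$, the usual linearization of an involution, makes $\iota(a)=-a$. Adding a linear function of $y$ to $a$ then makes $DT_0(0)=\operatorname{diag}(-I,1/5)$. In these coordinates,
$$T_0(a,y)=\Big(-a+y\,O(\|a\|+|y|),\ \ y\big(\tfrac15+O(\|a\|+|y|)\big)\Big).$$

Let $\widetilde T_t(Y):=T_t(Y+Y(t))-Y(t)$. The difference $\widetilde T_t-T_0$ vanishes when $t=0$ and when $Y=0$. Hence, for some $2\times2$ matrix $L$,
$$\widetilde T_t(a,y)-T_0(a,y)=t\,\Big(La+O(|y|+\|a\|^2+t\|a\|),\ \ O(\|a\|+|y|)\Big).$$
By first-order perturbation theory and Lemma 3.1 (ii), the eigenvalues of $L$ are $\frac43(1\pm\sqrt5\,\mathrm i)$. We may therefore choose a Euclidean norm on $\mathbb R^2$ in which
$$\|-a+tLa\|\le(1-t)\|a\|\quad\text{for small }t>0.$$

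There is now a constant $C_0$ such that, for all small $r_0$ and all $\|a\|,|y|,t\le r_0$, the point $(a_+,y_+)=\widetilde T_t(a,y)$ satisfies
$$\|a_+\|\le(1-t+C_0r_0t)\|a\|+C_0r_0|y|,\qquad |y_+|\le\tfrac12|y|+C_0t\|a\|.$$
Put $\vartheta:=1/(4C_0)$, and consider the norm $\Lambda(a,y):=\|a\|+\vartheta|y|$. If $r_0$ is small enough, these inequalities give
$$\Lambda(a_+,y_+)\le(1-t/2)\,\Lambda(a,y).$$

Fix a small $r>0$, and let $\mathcal U_t:=\{Y\mid\Lambda(Y-Y(t))\le r\}$. The required inclusions hold for small $\delta$. Since $Y(\cdot)$ and the change of coordinates are Lipschitz, the hypotheses of the lemma give, for a constant $C_1$,
$$\Lambda(Y_+-Y(t_+))\le(1-t/2)r+C_1\delta t.$$
This is at most $r$ when $\delta\le r/(2C_1)$. ∎

## 4 Nonconvergence of the PRP and HS methods

### 4.1 The objective function

Write $x=(v,z)\in\mathbb R^2\times\mathbb R$. For a direction $d$, write $d=(\bar d,d^z)$. Define
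$$R:=\tfrac12(\|v\|^2-1),\qquad G:=R^{11}+\tfrac{11}{72}\big(48R^8z^2-9R^4z^4+2z^6\big).$$
For $R>0$, we have
$$G=R^{11}\big(1+11R\,h(z/R^2)\big)\ge R^{11}.\tag{4.1}$$
For an even integer $N\ge4$ and a continuously differentiable function $P$, put
$$\varphi_0:=G^N+z^{6N},\qquad\varphi:=\varphi_0+\varphi_0^2P^2.\tag{4.2}$$
Both functions are nonnegative and vanish exactly on the circle $\mathcal S:=\{\|v\|=1,\ z=0\}$. Both are coercive, because a bound on $\varphi_0$ bounds first $z$ and then $R$. The term containing $P$ will serve only to produce the first search direction.

> In this section, the constants in $O(\cdot)$ do not depend on $N$, $P$ or the iteration index. The estimates hold when $N$ exceeds an absolute constant and $\bar R$ is small enough in terms of $N$. In particular, we take $\bar R\le N^{-2}$. We write $t:=11NR$, so that $t^2=O(R)$ for $0<R\le2\bar R$.

Call $x$ *admissible* if
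$$0<R\le2\bar R,\qquad|z|\le10R^2,\qquad|P(x)|+\|\nabla P(x)\|\le1.$$
Regard $G$ as a function of $(R,z)$, and let $E:=NG^{N-1}G_R$. At admissible points, (4.1) gives $G_R=11R^{10}(1+O(R))$ and $G_z=11R^{10}h'(z/R^2)$. The terms of $\varphi-G^N$ are of much higher order in $R$. We obtain
$$\varphi=G^N(1+O(R^3)),\qquad R^2E=t\,G^N(1+O(R)),\tag{4.3}$$
$$\hat g:=\nabla\varphi/E=\big(v+O(R^2),\ h'(z/R^2)+O(R)\big).\tag{4.4}$$

### 4.2 One iteration

**Lemma 4.1.** *Let $x=(v,z)$ satisfy $0<R\le\bar R$. Let $\varepsilon=\pm1$, and let $b$ be a direction with $\|\bar b\|=1$. Write*
$$z=\varepsilon R^2\zeta,\qquad b^z=-\varepsilon Rc,\qquad v^\top\bar b=Ra,$$
*and suppose that $\zeta,c,a$ are within $1/10$ of $1,1,-3$, respectively. Let $x_+=x+\tau Rb$, with $\tau>0$, satisfy*
$$\varphi_0(x_+)\le R^{11N}(1+11R)^N,\qquad|P(x_+)|+\|\nabla P(x_+)\|\le1,\qquad\nabla\varphi(x_+)^\top b=0.$$
*Then $\tau\le7$ and $x_+$ is admissible. With $\zeta_+:=-\varepsilon z_+/R_+^2$, $w_+:=h'(\zeta_+)$ and $\Gamma$ as in (3.2), we have*
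$$R_+=R+R^2(a\tau+\tfrac12\tau^2),\qquad\zeta+\zeta_+=\tau c+O(R),\qquad a+\tau+cw_+=O(R),\tag{4.5}$$
$$(G_+/G)^N=1-t\Gamma+O(R),\qquad E_+/E=1-t\Gamma+O(R).\tag{4.6}$$

*Proof.* The formula for $R_+$ is exact, and it gives $R_+\ge R-5R^2>0$. By (4.1) and the bound on $\varphi_0(x_+)$, we have $R_+^{11}\le R^{11}(1+11R)$. Thus, $R_+\le R(1+R)$. This means that $a\tau+\tau^2/2\le1$, so $\tau\le7$.

Since $z_+=\varepsilon R^2(\zeta-\tau c)$, the point $x_+$ is admissible and the second relation in (4.5) holds. The third follows from (4.4), because
$$0=\hat g(x_+)^\top b=R(a+\tau+cw_+)+O(R^2).$$
Finally, (4.1) and (4.5) give
$$\log\frac{G_+}{G}=11R\big[a\tau+\tfrac12\tau^2+h(\zeta_+)-h(\zeta)\big]+O(R^2)=-11R\,\Gamma+O(R^2).$$
Also, $G_R(x_+)/G_R(x)=1+O(R)$. Since $N^2R\le1$, both relations in (4.6) follow. ∎

We attach to the pair $(x_k,d_k)$ the state $Y_k=(\zeta_k,c_k,\mu_k)$, where
$$\zeta_k:=\frac{(-1)^kz_k}{R_k^2},\qquad c_k:=-\frac{(-1)^kd_k^z}{R_k\|\bar d_k\|},\qquad\mu_k:=\frac{E(x_k)}{R_k\|\bar d_k\|}.$$
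We also put $t_k:=11NR_k$ and $b_k:=d_k/\|\bar d_k\|$.

**Lemma 4.2.** *There is a neighbourhood $\mathcal U$ of $Y^*$, independent of $N$ and $P$, with the following property. Suppose that*
$$Y_k\in\mathcal U,\qquad0<R_k\le\bar R,\qquad g_k^\top d_k=-\|g_k\|^2,$$
*and that $|P|+\|\nabla P\|\le1$ on $\{\varphi_0\le\varphi(x_k)\}$. Take any exact step, and form $d_{k+1}$ with the PRP parameter. Then:*

*(i) $Y_{k+1}=T_{t_k}(Y_k)+O(R_k)$.*

*(ii) $3R_k^2\le R_k-R_{k+1}\le5R_k^2$ and $R_k\le\|v_{k+1}-v_k\|\le3R_k$.*

*(iii) $v_k^\top\bar b_k=O(R_k)$ and $\bar b_{k+1}-\bar b_k=O(R_k)$.*

*(iv) $\beta_{k+1}>0$, $|g_{k+1}^\top g_k|\le\frac1{10}\|g_{k+1}\|^2$, and the first inequality in (2.2) holds with $\rho=1/3$.*

*Proof.* Drop the index $k$, write $+$ for $k+1$, and put $\varepsilon=(-1)^k$. The identity $g^\top d=-\|g\|^2$ says that $\hat g^\top b=-R\mu\|\hat g\|^2$. By (4.4), the number $a:=v^\top\bar b/R$ satisfies
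$$a=wc-\mu(1+w^2)+O(R),$$
so it is close to $-3$. For small $\mathcal U$ we have $11h(\zeta)<8$. Hence,
$$\varphi_0(x_+)\le\varphi(x_+)\le\varphi(x)\le R^{11N}(1+11R)^N,$$
and Lemma 4.1 applies.

Relations (4.5) now give (3.1a) and (3.1b) with errors $O(R)$. The function $\tau\mapsto\tau+c\,h'(\tau c-\zeta)$ has derivative at least one. Therefore, $\tau$ and $\zeta_+$ are within $O(R)$ of the values defined by those equations. In particular, $\tau$ is close to $2$ and $\zeta_+$ is close to $1$. This proves (ii).

Next, (4.4) yields
$$\|\hat g\|^2=1+w^2+O(R),\qquad\|\hat g_+\|^2=1+w_+^2+O(R),\qquad\hat g^\top\hat g_+=1-ww_++O(R).\tag{4.7}$$
Let $q:=E_+/E$. By (2.3), (4.6) and (4.7), we have $\beta_+=qB$, where
$$B=\frac{\hat g_+^\top(q\hat g_+-\hat g)}{\|\hat g\|^2}=\frac{w_+(w+w_+)-t\Gamma(1+w_+^2)}{1+w^2}+O(R).$$
Both $q$ and $B$ are close to one, so $\beta_+>0$. Since $d=Eb/(R\mu)$, we get
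$$d_+=\frac{E_+B}{R\mu}\Big(b-\frac{R\mu}{B}\,\hat g_+\Big).\tag{4.8}$$
The horizontal part of the bracket is $\bar b+O(R)$. This proves (iii) and shows that $\mu_+=\mu/B+O(R)$. The vertical part of the bracket is $\varepsilon R(-c+\mu w_+/B)+O(R^2)$. This shows that $c_+=-c+\mu_+w_++O(R)$. These two relations are (3.1c) and (3.1d) with errors $O(R)$, so (i) holds.

The bound on $g_+^\top g$ follows from (4.7), because $ww_+$ is close to one. Lastly, (4.3) and (4.6) give
$$\varphi(x)-\varphi(x_+)=t\,G^N\big(\Gamma+O(1/N)\big),\qquad-\alpha\,g^\top d=t\,G^N\big(\tau\mu(1+w^2)+O(R)\big).$$
The ratio of these quantities is close to $4/8$, and so it exceeds $1/3$. ∎

### 4.3 The main theorem

**Theorem 4.1.** *There exist a coercive polynomial $\varphi\ge0$ on $\mathbb R^3$, vanishing exactly on the circle $\mathcal S$, and a nonempty open set $U\subset\mathbb R^3$ with the following property. Start the PRP method at any $x_0\in U$, and use any exact steps. Then the method does not terminate, and:*

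*(i) $\beta_k^{\rm PRP}=\beta_k^{\rm HS}>0$ for all $k\ge1$. Hence, the PRP+ and HS+ methods generate the same sequence.*

*(ii) Every step satisfies the strong Wolfe conditions for all $\rho\in(0,1/3]$ and $\sigma\in(\rho,1)$. Moreover, $|g_k^\top g_{k-1}|\le\frac1{10}\|g_k\|^2$ for all $k\ge1$.*

*(iii) The set of accumulation points of $\{x_k\}$ is all of $\mathcal S$. Both $\operatorname{dist}(x_k,\mathcal S)$ and $\|x_{k+1}-x_k\|$ lie between two positive multiples of $1/k$ for $k\ge1$.*

*Proof.* Take $\mathcal U$ from Lemma 4.2, and then $\delta$ and $\mathcal U_t$ from Lemma 3.2. Since $R_k=t_k/(11N)$, we can fix $N$ so large that the error in Lemma 4.2 (i) is at most $\delta t_k$. We then fix $\bar R$, with $11N\bar R\le\delta$.

*Step 1: It suffices to arrange that the first iteration gives*
$$\|Y_1-Y^*\|<\delta,\qquad0<R_1<\bar R,\qquad|P|+\|\nabla P\|\le1\ \text{ on }\{\varphi_0\le\varphi(x_1)\},\tag{4.9}$$
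*together with $\beta_1>0$ and the properties in (ii) for that iteration.*

Indeed, (2.3) and Lemmas 3.2 and 4.2 then show by induction that $Y_k\in\mathcal U_{t_k}$ for all $k\ge1$. This proves (i) and (ii). Lemma 4.2 (ii) shows that $1/R_{k+1}-1/R_k$ lies between two positive constants. Hence, $R_k$ is of exact order $1/k$. The estimates in (iii) follow, because $z_k=O(R_k^2)$.

Consider the determinant $\det(v_k,\bar b_k)$. Its modulus is $1+O(R_k)$. It does not change along a step, and it changes by $O(R_k)$ when the direction is updated. Its sign is therefore constant. The polar angle of $v_k$ thus varies monotonically, with increments of exact order $1/k$. These increments tend to zero and have an infinite sum, so every point of $\mathcal S$ is an accumulation point.

*Step 2: We construct a smooth objective with a suitable first iteration.*

Take a small $R_0\in(0,\bar R)$, and put $t_0=11NR_0$. Choose $x^*=(v^*,R_0^2)$ with $R(x^*)=R_0$. Choose $b=(\bar b,-R_0)$ with $\|\bar b\|=1$ and $v^{*\top}\bar b=-3R_0$. Define
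$$\lambda:=-\frac{\nabla\varphi_0(x^*)^\top b}{\|b\|^2},\qquad\xi:=-\lambda b-\nabla\varphi_0(x^*).$$
By (4.4), $\lambda=4R_0E(x^*)(1+O(R_0))$. The vector $\xi$ is nonzero and orthogonal to $b$.

Let $\omega$ be a smooth nonincreasing function that equals $1$ near $0$ and vanishes on $[1,\infty)$. For a small $r>0$, put
$$\chi(x):=\omega\big(\|x-x^*\|/r\big)^2\,\big(2r\|\xi\|+\xi^\top(x-x^*)\big),\qquad\varphi^*:=\varphi_0+\chi.$$
Then $\chi\ge0$, the function $\sqrt\chi$ is smooth, and $-\nabla\varphi^*(x^*)=\lambda b$.

Start the method for $\varphi^*$ at $x^*$, so that $d_0=\lambda b$. Along this ray, $\chi$ is nonincreasing. For small $r$, the function $\varphi_0$ has negative slope on the part of the ray inside the closed ball $\bar B(x^*,r)$. Hence, every exact step ends at a point $x_1$ outside that ball, where $\varphi^*$ agrees locally with $\varphi_0$.

For small $r$, Lemma 4.1 applies with $P=0$ and $(\zeta,c,a)=(1,1,-3)$. It gives $\tau+h'(\tau-1)=3+O(R_0)$. Therefore,
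$$\tau=2+O(R_0),\qquad\zeta_1=1+O(R_0),\qquad\varphi_0(x_1)=\varphi_0(x^*)\big(1-4t_0+O(R_0)\big),\tag{4.10}$$
and $0<R_1<R_0$. By (4.3),
$$-\alpha_0g_0^\top d_0=8t_0\,\varphi_0(x^*)(1+O(R_0)).$$
Thus, the first inequality in (2.2) holds strictly with $\rho=1/3$.

Since $d_0=-g_0$, we have $g_1^\top g_0=0$ and $\beta_1=\|g_1\|^2/\|\lambda b\|^2>0$. Use $\|g_1\|^2=2E(x_1)^2(1+O(R_0))$ and (4.6) to obtain
$$d_1=\frac{E(x_1)}{2R_0}\,(1+O(t_0))\Big(b-2R_0(1+O(t_0))\,\hat g(x_1)\Big).$$
As in (4.8), this gives $\mu_1=2+O(t_0)$ and $c_1=1+O(t_0)$. We fix $R_0$ so small that $\|Y_1-Y^*\|<\delta/2$ and $\varphi_0(x^*)<1/2$.

Finally, let
$$\mathcal K:=\{x\mid\varphi_0(x)\le(1-t_0)\varphi_0(x^*)\}.$$
We fix $r$ so small that $\bar B(x^*,r)$ does not meet $\mathcal K$ and $\varphi^*(x^*)<1$. By (4.10), $\varphi^*(x_1)<(1-2t_0)\varphi_0(x^*)$.

*Step 3: We pass to a polynomial and an open set of initial points.*

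The function $\sqrt\chi/\varphi_0$, extended by zero, is smooth and vanishes near $\mathcal K$. By the Weierstrass theorem, we can approximate it in the $C^1$ norm on the compact set $\{\varphi_0\le1\}$ by a polynomial $P$. For a close enough approximation, $|P|+\|\nabla P\|\le1$ on $\mathcal K$. The polynomial $\varphi$ in (4.2) is then as close as we wish to $\varphi^*$ in $C^1$ on $\{\varphi_0\le1\}$.

Since $\varphi\ge\varphi_0$ everywhere, exact steps from points near $x^*$ end in this compact set. Let the approximation error tend to zero, and let $x_0\to x^*$. Any limit of the resulting points $x_1$ lies on the ray of Step 2, is stationary for $\varphi^*$ along that ray, and has value at most $\varphi^*(x^*)$. It is not $x^*$, where the slope is negative. Hence, it is the endpoint of an exact step considered in Step 2, and the corresponding vectors $g_1$ and $d_1$ converge as well.

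The strict inequalities of Step 2 therefore persist for one polynomial $P$, for all $x_0$ in a neighbourhood $U$ of $x^*$, and for all exact first steps. In particular, $\{\varphi_0\le\varphi(x_1)\}\subset\mathcal K$, and (4.9) holds. The identity $g_1^\top g_0=0$ holds for every exact first step. This completes the proof. ∎

**Corollary 4.1.** *Let $\varphi$ and $U$ be as in Theorem 4.1. Let $x_0\in U$, and use exact steps.*

*(i) For every $m$, $K$, $e$, $p$ and $y^1,\dots,y^p$, consider the polynomial set optimization problem (S). Its level set is bounded, and the PRP+ and HS+ versions of Algorithm 1 in [7] accumulate at every point of $\mathcal S$. Their directions satisfy sufficient descent with constant one, and their steps satisfy the strong Wolfe conditions for $\rho\le1/3$.*

*(ii) On $\varphi$, the same failure occurs for the Liu–Storey method [11], the Hager–Zhang method [10] and the memoryless BFGS method [19]. It persists if one restarts whenever Powell's test $|g_k^\top g_{k-1}|\ge0.2\|g_k\|^2$ from [16] is met.*

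*Proof.* Part (i) follows from Section 2 and Theorem 4.1. For (ii), put $y_{k-1}=g_k-g_{k-1}$. By (2.3), the Liu–Storey parameter equals $\beta_k^{\rm HS}$. The Hager–Zhang parameter differs from $\beta_k^{\rm HS}$ by a multiple of $g_k^\top d_{k-1}=0$. The memoryless BFGS direction is a positive multiple of
$$-g_k+\frac{g_k^\top y_{k-1}}{d_{k-1}^\top y_{k-1}}\,d_{k-1}.$$
Thus, all three methods search along the same rays as HS. Powell's test is never met, by Theorem 4.1 (ii). ∎

**Remark 4.1.** The example does not contradict [7, 8, 13]. Every point of $\mathcal S$ is a global minimizer, and $g_k\to0$. Nonconvergence in any dimension $n>3$ follows by adding the squares of the new variables and starting with those variables equal to zero.

## 5 Convergence results for analytic objectives

### 5.1 The PRP and HS methods

Powell [16] obtained the liminf property for the scalar PRP method when the steps tend to zero. The next theorem gives a full limit for analytic data. As in [8], its proof uses the fact that a long search direction turns slowly.

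**Theorem 5.1.** *Suppose that the data in Assumption 2.1 are real-analytic and that $\mathcal L$ is bounded. Let $\{x_k\}$ be an infinite sequence generated by PRP+ or HS+ with the first exact step.*

*(i) For every cone and every dimension, $\|x_{k+1}-x_k\|\to0$ and $\|u_k\|\to0$. In particular, every accumulation point is stationary.*

*(ii) In case (S) with $n=2$, the sequence converges.*

*Proof.* The iteration in case (S) is that of case (V) with $m=1$, so we use the notation of (V). Put $s_k:=x_{k+1}-x_k$ and $r_k:=\|d_k\|/\|u_k\|$. Choose $L$ such that
$$|\mathcal F(x,d)-\mathcal F(y,d)|\le L\|x-y\|\,\|d\|\quad\text{for }x,y\in\operatorname{conv}(\mathcal L).$$

Since $\beta_k\ge0$ and $\mathcal F(x_k,d_{k-1})=0$, sublinearity gives $\mathcal F(x_k,d_k)\le-\|u_k\|^2$. The common numerator of the two parameters is $\mathcal F(x_{k-1},u_k)-\mathcal F(x_k,u_k)$, and both denominators are at least $\|u_{k-1}\|^2$. Hence,
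$$r_{k+1}\le1+\frac{L\|s_k\|}{\|u_k\|}\,r_k.\tag{5.1}$$
For $0\le\alpha\le\alpha_k$, the slope $\mathcal F(x_k+\alpha d_k,d_k)$ is at most $\min\{0,-\|u_k\|^2+L\alpha\|d_k\|^2\}$. Integration gives
$$f(x_{k+1})\preceq_K f(x_k)-\frac{\|u_k\|^2}{2Lr_k^2}\,e.\tag{5.2}$$

Along the polygonal path through the iterates, $f$ is bounded and nonincreasing for $\preceq_K$. Since $K$ is pointed, it converges to some $f^*\preceq_K f(x_0)$.

The limit set of this path contains no nontrivial segment. Otherwise, analyticity would give $f=f^*$ on a whole line, and that line would lie in $\mathcal L$. In particular, $s_k\to0$.

*Step 1: There is no open ball $B$, centered at an accumulation point $\bar x$, for which*
$$r_k\to\infty\quad\text{and}\quad r_{k+1}\le1+o(1)\,r_k\qquad\text{as }k\to\infty\text{ with }x_k\in B.\tag{5.3}$$

Suppose that there is one. For large $k$ with $x_k\in B$, we have $r_k\ge4$ and $r_{k+1}\le r_k/2$. Thus, the iterates leave $B$ after each late visit.

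Take $x_k$ close to $\bar x$, and let $l>k$ be the first index with $x_l\notin B$. For $k<j<l$, the relation $d_j=u_j+\beta_jd_{j-1}$ gives
$$\Big\|\frac{d_j}{\|d_j\|}-\frac{d_{j-1}}{\|d_{j-1}\|}\Big\|\le\frac2{r_j}.$$
These numbers sum to at most $4/r_{l-1}$, which tends to zero. Along a subsequence, the paths from $x_k$ to $x_l$ therefore converge to a radius of $B$. This is a segment in the limit set, a contradiction.

*Step 2: Proof of (i).* Suppose that $\bar x$ is a nonstationary accumulation point. Then $\|u\|$ is bounded away from zero on a ball $B$ around $\bar x$. By (5.2), $\|u_k\|/r_k\to0$. Together with (5.1), this gives (5.3), which is impossible. Hence, all accumulation points are stationary, and $u_k\to0$ by compactness.

*Step 3: Proof of (ii).* Let $\varphi_\infty:=\lim_k\varphi(x_k)$. Since $s_k\to0$, the set of accumulation points is connected. If the sequence does not converge, this set is an infinite compact subset of $\{\varphi=\varphi_\infty\}$.

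We use a standard consequence of the Weierstrass preparation theorem. Near each zero outside a locally finite set, a nonzero analytic function of two variables has the form $\pm Q^j$, where $j\ge1$, $Q$ is analytic and $\nabla Q\ne0$. Choose an accumulation point $\bar x$ near which $\varphi-\varphi_\infty$ has this form, and a small ball $B$ around it.

Let $x_k\in B$, with $k$ large. Along the step, $\varphi$ decreases and stays above $\varphi_\infty$. Hence, $Q$ keeps its sign and $0<|Q(x_{k+1})|\le|Q(x_k)|$. Since $s_k\to0$, it follows that
$$g_{k+1}=\kappa_k\big(g_k+o(\|g_k\|)\big)\quad\text{with }0<\kappa_k\le1.$$
The relation $g_{k+1}^\top d_k=0$ now yields $\|g_k\|^2=-g_k^\top d_k=o(\|g_k\|\|d_k\|)$. Thus, $r_k\to\infty$. Moreover,
$$g_{k+1}^\top(g_{k+1}-g_k)\le o(1)\,\|g_{k+1}\|\|g_k\|.$$
Therefore, $0\le\beta_{k+1}\le o(1)\|g_{k+1}\|/\|g_k\|$, and $r_{k+1}\le1+o(1)r_k$. We have again obtained (5.3), a contradiction. ∎

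### 5.2 The damped DY method

We use the Łojasiewicz inequality [1, 12] in the following form, which follows from the local one by compactness. Let $\varphi$ be analytic, let $\mathcal L$ be compact, and let $\varphi_\infty\in\mathbb R$. Then there are $c>0$ and $\theta\in[1/2,1)$ such that
$$\|\nabla\varphi(x)\|\ge c\,|\varphi(x)-\varphi_\infty|^\theta\tag{5.4}$$
whenever $x\in\mathcal L$ and $\varphi(x)$ is close enough to $\varphi_\infty$.

**Theorem 5.2.** *Consider case (S), with $\varphi$ real-analytic and $\mathcal L$ bounded. Let $\{x_k\}$ be an infinite sequence generated by (2.1) with strong Wolfe steps and*
$$0\le\beta_k\le\eta\,\beta_k^{\rm DY},\qquad0\le\eta<\frac{1-\sigma}{1+\sigma}.$$
*Then $\sum_k\|x_{k+1}-x_k\|<\infty$, and $x_k$ converges to a stationary point $\bar x$. Let $\theta$ be as in (5.4), with $\varphi_\infty=\varphi(\bar x)$. The convergence is R-linear if $\theta=1/2$. Otherwise,*
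$$\|x_k-\bar x\|=O\big(k^{-(1-\theta)/(2\theta-1)}\big).$$

*Proof.* Put $m_k:=-g_k^\top d_k$ and $D_k:=\|d_k\|/m_k$. By (2.2) and induction,
$$\beta_km_{k-1}\le\frac{\eta\|g_k\|^2}{1-\sigma},\qquad m_k\ge c_1\|g_k\|^2,\qquad\text{where }c_1:=\frac{1-\sigma-\eta\sigma}{1-\sigma}>0.$$
Therefore,
$$D_k\le\frac1{c_1\|g_k\|}+\nu D_{k-1},\qquad\text{where }\nu:=\frac{\eta}{1-\sigma-\eta\sigma}<1.\tag{5.5}$$

Let $\phi_k:=\varphi(x_k)-\lim_j\varphi(x_j)>0$. After decreasing $c$, inequality (5.4) holds at all the iterates. Since $\phi_k$ decreases, (5.5) gives $D_k\le C\phi_k^{-\theta}$ for some constant $C$.

With $s_k:=x_{k+1}-x_k$ and a Lipschitz constant $L$ of $\nabla\varphi$ on $\operatorname{conv}(\mathcal L)$, the Wolfe conditions give
$$\phi_k-\phi_{k+1}\ge\frac{\rho\|s_k\|}{D_k},\qquad\|s_k\|\ge\frac{1-\sigma}{LD_k}.\tag{5.6}$$
By the first inequality and the concavity of $\phi\mapsto\phi^{1-\theta}$,
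$$\|s_k\|\le\frac{C}{\rho(1-\theta)}\big(\phi_k^{1-\theta}-\phi_{k+1}^{1-\theta}\big).$$
Hence, the length is finite, $x_k$ has a limit $\bar x$, and $\|x_k-\bar x\|=O(\phi_k^{1-\theta})$.

If $\nabla\varphi(\bar x)\ne0$, then (5.5) bounds $D_k$, and (5.6) contradicts $s_k\to0$. So $\bar x$ is stationary.

Finally, (5.6) gives $\phi_k-\phi_{k+1}\ge c_2\phi_k^{2\theta}$ for some $c_2>0$. If $\theta=1/2$, then $\phi_k$ decays geometrically. Otherwise, $\phi_{k+1}^{1-2\theta}-\phi_k^{1-2\theta}\ge(2\theta-1)c_2$, which gives the stated rate. ∎

**Remark 5.1.** The range of $\eta$ in Theorem 5.2 is the one used in [7, 13]. On the polynomial of Theorem 4.1, steepest descent and the damped DY method with strong Wolfe steps therefore converge from every initial point. So does the capped rule $\beta_k=\min\{\max\{\beta_k^{\rm PRP},0\},\eta\beta_k^{\rm DY}\}$, and likewise for HS.

## 6 Conclusion

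Łojasiewicz's convergence theorem does not extend to the PRP and HS methods. Under exact line search, their iterates can accumulate on a circle for a coercive polynomial and an open set of initial points. Neither truncation at zero nor Powell's orthogonality test prevents this. The liminf conclusions of [7, 8, 13] therefore cannot be strengthened to convergence of the iterates by assuming polynomial data, whatever the ordering cone. For analytic scalar objectives with bounded level sets and the first exact step, the failure of PRP+ and HS+ begins precisely in dimension three.

The following questions remain open.

- Theorem 4.1 concerns exact steps, which are admissible Wolfe steps in the example. It does not assert that every Wolfe line search fails. Is there a polynomial on which every sufficiently accurate one fails?

- The proof gives no numerical bound on the degree of $\varphi$. What is the smallest possible degree?

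- Theorem 5.2 uses the damping of the DY parameter. Do the undamped DY and Fletcher–Reeves iterates converge for analytic objectives with bounded level sets?

- Theorem 5.1 assumes that the slope function does not depend on the selected indices. Does part (i) extend to general set-valued objectives of finite cardinality, for the methods of [7] or the Hager–Zhang method of [18]?
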